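\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pa}[1]{\mathrm{pa}(#1)}
\newcommand{\trie}{\mathrm{trie}}
\newcommand{\OPT}{\mathrm{OPT}}
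\newcommand{\LP}{\mathrm{LP}}
\newcommand{\tx}{\tilde x}
\newcommand{\assert}[1]{\mathbb{I}\{#1\}}
\newcommand{\Algo}[1]{\textsc{#1}}

\title{On sublogarithmic approximation of the optimal\\ probabilistic label tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A probabilistic label tree (PLT) solves a multi-label problem with $m$ labels by a hierarchy of classifiers in which every training example reaches only a few nodes. How few depends on the tree. Finding the tree of the smallest training cost is NP-hard. For data with at most $k$ labels per example, the best known approximation ratio has been $O(\min\{k,\log m\})$, both for this problem and for the closely related binary merging problem in databases. This ratio is attained by trees that ignore which labels occur together.

In this paper, we give a randomized polynomial-time algorithm with ratio $2^{O(\sqrt{\log k})}$, independently of $m$. Its ratio is also $o(\log m)$ whenever $k=m^{o(1)}$. Both guarantees are unconditional and allow arbitrary label frequencies and dependencies. We complement them by showing that the range $k=m^{o(1)}$ cannot be extended: under a planted clique hypothesis for sparse random graphs, the ratio $O(\log m)$ is optimal already for $k\le m^{\varepsilon}$.
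\end{abstract}

\section{Introduction}

We study how to choose the tree in label tree methods for extreme classification, where the number of labels $m$ is too large to train one classifier per label on all the data. These methods put the labels in the leaves of a tree and train each node only on the examples that are relevant to its parent. They include hierarchical softmax~\citep{MB05} for multi-class problems and probabilistic label trees (PLTs)~\citep{J16} for multi-label problems, the latter being the model behind \Algo{Parabel}~\citep{P18} and \Algo{extremeText}~\citep{W18}. \citet{BF19} formalized the problem of finding the tree of the smallest training cost. They proved it NP-complete, solved it almost exactly when each example has one label, and gave an $O(\log m)$ approximation in general. They left open whether this ratio can be improved. The data for which PLTs are designed lie between these two cases: an example has up to $k$ labels, where $1<k\ll m$.

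We show that the ratio can be improved throughout this regime. We first fix the setting (Section~\ref{sec:ml}), recall the model (Section~\ref{sec:plt}), and express its training cost in terms of prefix-free codes (Section~\ref{sec:train}). Our main result is an algorithm whose ratio is $2^{O(\sqrt{\log k})}$ for every $m$, and $o(\log m)$ for every $k=m^{o(1)}$ (Section~\ref{sec:opt}). Under a planted clique hypothesis, no polynomial-time algorithm has ratio $o(\log m)$ for $k\le m^\varepsilon$ (Section~\ref{sec:hard}). The algorithm is built in three steps. We show that any cluster of labels can be split, at twice the cost, into sets that lie in small neighborhoods computable from label co-occurrences (Section~\ref{sec:local}). This yields one tree of polynomial size that contains a good solution (Section~\ref{sec:candidate}). We extract such a solution by rounding a linear program (Sections~\ref{sec:round} and~\ref{sec:algo}). Finally, we transfer the guarantee to the expected training and prediction costs (Section~\ref{sec:pred}).

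Up to a constant factor, minimizing the training cost is the binary merging problem of \citet{G15}, which in turn is the problem of minimizing the trie measure of a sequence of sets~\citep{A25}. \citet{G15} gave an $O(\log m)$ approximation and a $k$-approximation, and \citet{BF19} obtained corresponding bounds for PLTs. A balanced tree gives the first ratio, and a Huffman tree on the label frequencies gives the second. \citet{A25} optimize exactly over restricted families of trees, such as those with a fixed order of leaves. We know of no earlier ratio that is $o(\min\{k,\log m\})$. Our proof uses several known ideas. The neighborhoods are a variant of personalized PageRank, which has been used to find sets of small conductance in graphs~\citep{ACL06} and hypergraphs~\citep{T20}, and we analyze them by region growing~\citep{A85,LR99}. Conductance guarantees do not suffice here, since even an optimal tree may split every label set into many pieces, and the cost depends on their number. The rounding combines the group Steiner tree procedure of \citet{GKR00} with shared random thresholds as in~\citet{KT02}. The main new ingredients are Lemmas~\ref{lem:local} and~\ref{lem:cost}.

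\section{Multi-label classification}
\label{sec:ml}

An example consists of an instance $\bx\in\calX$ and a label vector $\by\in\{0,1\}^m$, which we identify with the \emph{label set} $E=\{j\in[m]: y_j=1\}$. The label vectors of $n$ training examples form a matrix $\bY$. Throughout the paper $\bY$ is \emph{$k$-sparse}, i.e., $|E|\le k$ for every example, where $2\le k\le m$. The symbol $\sum_E$ denotes a sum over the $n$ label sets, with repetitions.\footnote{Logarithms are in base $2$, and a power of two is one of the numbers $1,2,4,\ldots$. Outside the appendix, the constants hidden in $O(\cdot)$ are absolute.}

The \emph{frequency} $d_j$ of label $j$ is the number of examples that contain it. For $S\subseteq[m]$, let $d(S)=\sum_{j\in S}d_j$, and let $f(S)$ be the number of examples whose label set meets $S$. Sparsity gives
\begin{equation}
d(S)/k\le f(S)\le d(S)\,.
\label{eq:sparse}
\end{equation}
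For a family $\calP$ of sets we write $f(\calP)=\sum_{P\in\calP}f(P)$. We put $W=d([m])=\sum_E|E|$ and assume $W>0$, as otherwise all trees have the same cost.

\section{Probabilistic label trees (PLTs)}
\label{sec:plt}

Let $\cT$ be the set of rooted trees whose leaves are the $m$ labels. For a node $v$ of such a tree, $L(v)$ is the set of labels below $v$, $\deg_v$ is its number of children, and $\pa{v}$ is its parent. An example defines the indicators $z_v=\assert{E\cap L(v)\ne\emptyset}$.

A PLT has one classifier in each node. The root classifier estimates $\prob(z_v=1\mid\bx)$, and every other one estimates $\prob(z_v=1\mid z_{\pa{v}}=1,\bx)$. The product of these probabilities along the path to $v$ is $\eta_v(\bx)=\prob(z_v=1\mid\bx)$. In a leaf, this is the conditional probability of its label.

\section{Training complexity}
\label{sec:train}

An example is used to train the root and the children of all nodes with $z_v=1$. Following \citet{BF19}, the training costs of one example and of the whole sample are therefore
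\[
c(T,\by)=1+\sum_v z_v\deg_v\,,\qquad c(T,\bY)=n+\sum_v f(L(v))\deg_v\,.
\]
We write $\OPT=\min_{T\in\cT}c(T,\bY)$. Every relevant label is counted in its own leaf, so $\OPT\ge n+W$.

It is convenient to describe trees by codes. A \emph{code} $\varphi$ assigns a binary string to each label so that no string is a prefix of another. Let $\trie_\varphi(E)$ be the number of distinct nonempty prefixes of the strings $\varphi(j)$, $j\in E$, and let $\trie(\varphi)=\sum_E\trie_\varphi(E)$. The following is essentially Lemma~1 of \citet{BF19}.

\begin{proposition}
\label{prop:code}
From a tree $T$ one can compute a code $\varphi$ with $\trie(\varphi)\le2c(T,\bY)$. From a code $\varphi$ one can compute a tree $T$ in which all inner nodes have two children and $c(T,\bY)\le3n+2\,\trie(\varphi)$. Both take polynomial time.
\end{proposition}
\begin{proof}
Replace each inner node $v$ of $T$ by a full binary tree on its children, and read the codewords off the paths. This binary tree has $2(\deg_v-1)$ edges, and they count towards $\trie_\varphi(E)$ only if $z_v=1$. Conversely, consider the tree of all prefixes of $\varphi$. Its degrees are at most $2$, and an example has $z_v=1$ in at most $1+\trie_\varphi(E)$ nodes. Contracting the nodes of degree one does not increase the cost.
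\end{proof}

For the analysis we fix a code $\varphi^*$ with $\trie(\varphi^*)\le2\,\OPT$. The next proposition extracts from a code a good clustering of the labels at every scale.

\begin{proposition}
\label{prop:slice}
For any code $\varphi$ there are partitions $\Pi_b$ of $[m]$, indexed by the powers of two $b$ and computable in polynomial time, such that $\Pi_b$ refines $\Pi_{2b}$, every part of $\Pi_b$ has at most $4^b$ labels, and every label set $E$ meets at most $1+\trie_\varphi(E)/b$ parts of $\Pi_b$.
\end{proposition}
\begin{proof}
For a label $j$ let $s=\lfloor|\varphi(j)|/b\rfloor$. The \emph{$b$-key} of $j$ is the prefix of $\varphi(j)$ of length $b\max\{0,s-1\}$, and $\Pi_b$ groups the labels by their $b$-keys. A codeword extends its key by fewer than $2b$ bits, which gives the size bound.

If the $b$-key is empty, so is the $2b$-key. Otherwise the $b$-key determines $s\ge2$, and the $2b$-key is its prefix of length $2b(\lfloor s/2\rfloor-1)$. Hence $\Pi_b$ refines $\Pi_{2b}$.

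For each nonempty key that occurs in $E$, choose a label $j\in E$ with this key and take the $b$ prefixes of $\varphi(j)$ that extend the key by $1,\ldots,b$ bits. The key is the longest proper prefix of each of them whose length is a multiple of $b$. Different keys thus give disjoint sets of $b$ prefixes.
\end{proof}

To handle unequal frequencies we divide the labels into classes. A label is \emph{rare} if $d_j<W/m^2$. For any other label, let $B_j$ be the smallest power of two with $d_j\ge W2^{-B_j}$. The \emph{class} $\calC_B$ consists of the non-rare labels with $B_j=B$. By definition,
\begin{equation}
|\calC_B|\le2^B\,,\qquad B_j\le4\log m\,,\qquad d_j\le2W\cdot2^{-B_j/2}\,.
\label{eq:class}
\end{equation}
Let $B(E)$ be the largest $B_j$ over the non-rare labels in $E$, or $0$ if there are none. We also put
\[
D=\frac{2\log m}{\log k}\ge2\,.
\]

\begin{proposition}
\label{prop:class}
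It holds that $\sum_EB(E)=O(\OPT)$. Moreover, for $X\in\{k,D\}$,
\[
\frac1X\sum_E|E|\,B(E)=O(\log k)\cdot\OPT\,.
\]
\end{proposition}
\begin{proof}
In each example with $B(E)>0$ pick a label $j$ with $B_j=B(E)$. If $|\varphi^*(j)|\ge B_j/4$, then $B(E)\le4\,\trie_{\varphi^*}(E)$, so these examples contribute at most $8\,\OPT$. At most $2^{B/4}$ codewords are shorter than $B/4$. By~\eqref{eq:class}, the other examples contribute at most $\sum_BB\cdot2^{B/4}\cdot2W2^{-B/2}=O(W)$. The second claim follows from the first when $X=k$. When $X=D$, it follows from $B(E)/D\le2\log k$ and $W\le\OPT$.
\end{proof}

\section{Optimizing the training complexity}
\label{sec:opt}

Our main result is the following.

\begin{theorem}
\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm, running in time polynomial in $n$ and $m$, whose output $T$ on any $k$-sparse matrix $\bY$ satisfies $\Ex\,c(T,\bY)\le\gamma(k,m)\cdot\OPT$, where
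\[
\gamma(k,m)=\min\Big\{\,2^{C\sqrt{\log k}}\,,\ \min_{t\in[m]}\ (C\log k)^t\,D^{1/(t+1)}\log^2D\,\Big\}\,.
\]
\end{theorem}

\begin{corollary}
\label{cor:regimes}
The ratio $\gamma(k,m)$ is $O(k^\varepsilon)$ for every fixed $\varepsilon>0$, uniformly in $m$. In terms of $m$, it is $O(\log m)$ for all $k$, and
\[
\gamma(k,m)\le
\begin{cases}
o(\log m)&\text{if }k=m^{o(1)}\,;\\
(\log m)^{o(1)}&\text{if }\log k=(\log m)^{o(1)}\,;\\
2^{O(\sqrt{\log\log m})}&\text{if }k=(\log m)^{O(1)}\,.
\end{cases}
\]
\end{corollary}
\begin{proof}
The first term of the minimum gives the bound $O(k^\varepsilon)$ and the last case. For $t=1$ the second term is $O(\log m\cdot D^{-1/2}\log^2D)$. This is always $O(\log m)$, and it is $o(\log m)$ when $D\to\infty$. If $\log k=(\log m)^{o(1)}$, then every fixed $t$ gives the bound $(\log m)^{1/(t+1)+o(1)}$.
\end{proof}

\begin{remark}
In binary merging, $m$ given sets are placed in the leaves of a full binary tree so as to minimize the total size of the unions in its nodes. Viewing the sets as labels and their elements as examples, this cost is $n+\trie(\varphi)$. By Proposition~\ref{prop:code}, Theorem~\ref{thm:main} also holds for binary merging and for the trie measure, with $k$ the largest number of sets that share an element.
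\end{remark}

\subsection{Hardness for polynomially many relevant labels}
\label{sec:hard}

Before proving Theorem~\ref{thm:main}, we explain why it needs $k=m^{o(1)}$ to get below $\log m$. The algorithm does not depend on this subsection.

\begin{definition}[Sparse planted clique]
For an integer $g\ge1$, the input of problem $\mathrm{PC}_g$ is a random graph $G(N,N^{-1/g})$ with a clique added on a uniformly random set of $\lceil\log N\rceil$ vertices. The task is to output this set. The \emph{sparse planted clique hypothesis} states that for every constant $a$ there is a $g$ such that no randomized $O(N^a)$-time algorithm solves $\mathrm{PC}_g$ with probability at least $1/2$ for all large $N$.
\end{definition}

Exhaustive search solves $\mathrm{PC}_g$ in time $N^{O(g)}$, and the hypothesis only asks that the exponent be unbounded in $g$. Lower bounds of the form $N^{\Omega(g)}$ are known in restricted models for related detection and refutation problems at this density~\citep{R08,RPR24}. We do not know whether the hypothesis follows from the usual planted clique conjecture, which has edge probability $1/2$.

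\begin{theorem}
\label{thm:hard}
Assume the sparse planted clique hypothesis and fix $\varepsilon\in(0,1]$. No randomized polynomial-time algorithm has expected approximation ratio $o(\log m)$ on the instances with $k\le m^\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\subsection{Local clusters}
\label{sec:local}

In this subsection we only consider labels with $d_j>0$. Let $M_{jl}$ be the fraction of the examples containing $j$ that also contain $l$. The row sums of $M$ are at most $k$, so
\[
R=\Big(I-\frac{M}{2k}\Big)^{-1}=\sum_{s\ge0}\Big(\frac{M}{2k}\Big)^s
\]
is a nonnegative matrix with row sums at most $2$. We will use three properties of $R$:
\begin{equation}
R_{jj}\ge1\,,\qquad MR\le2kR\ \text{ entrywise},\qquad d_jR_{jl}=d_lR_{lj}\,.
\label{eq:R}
\end{equation}
The first two follow from $R=I+MR/(2k)$. The third follows from $d_jM_{jl}=d_lM_{lj}$, which carries over to the powers of $M$.

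\begin{definition}[Neighborhood]
For a label $j$ and $w\ge1$, let $\calN_w(j)=\{l:R_{jl}\ge2^{1-w}\}$.
\end{definition}

Note that $j\in\calN_w(j)$ and $|\calN_w(j)|\le2^w$. Let $\rho$ be the smallest power of two with $\rho\ge128\log k$. The next lemma splits an unknown cluster into sets that lie in these known neighborhoods. It controls the cost of several finer clusterings at once, which will let us apply it inside a hierarchy.

\begin{lemma}
\label{lem:local}
Let $A$ be a set of at most $4^b$ labels, where $b\ge1$. Given finitely many partitions $\calP_h$ of $A$ and weights $\beta_h>0$, define
\[
\Phi(S)=\sum_h\beta_h\sum_{P\in\calP_h}f(S\cap P)\,,\qquad S\subseteq A\,.
\]
Then $A$ can be partitioned into sets $S$ such that $\sum_S\Phi(S)\le2\Phi(A)$, and each $S$ has a \emph{center} $j^*\in S$ with $S\subseteq\calN_{\rho b}(j^*)$.
\end{lemma}
\begin{proof}
By induction on $|A|$, it suffices to find one nonempty set $S\subseteq A$ that has a center and satisfies
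\begin{equation}
\Phi(S)\le2\big(\Phi(A)-\Phi(A\setminus S)\big)\,.
\label{eq:peel}
\end{equation}
Scale the weights so that $\sum_h\beta_h=1$. For each example $E$, each $h$, and each $P\in\calP_h$ that meets $E$, call $E\cap P$ a \emph{piece} of weight $\beta_h$. Then $\Phi(S)$ is the weight of the pieces that meet $S$, and $\Phi(A)-\Phi(A\setminus S)$ is the weight of the pieces contained in $S$. For $j\in E\cap A$, the pieces of $E$ that contain $j$ have total weight $1$. By~\eqref{eq:sparse}, $d(S)/k\le\Phi(S)\le d(S)$.

Let $j^*$ be a most frequent label of $A$. Put $\Lambda=80k^2$ and
\[
S_r=\{j\in A:R_{jj^*}\ge\Lambda^{-r}\}\,,\qquad r=0,1,2,\ldots
\]
Choose $r$ that maximizes $(5/6)^r\Phi(S_r)$, and let $F=\Phi(S_r)$. Then $\Phi(S_{r+s})\le(6/5)^sF$ for all $s\ge0$. Since $j^*\in S_0$, we have $d_{j^*}\le\Phi(S_0)\le F\le|A|\,d_{j^*}$. Comparing $r$ with $0$ gives $(6/5)^r\le|A|$, and so $r\le8b$.

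We first bound the weight of the pieces that meet $S_r$ and are not contained in $S_{r+1}$. By~\eqref{eq:R}, the number of examples that contain a label $j$ and meet $S_r$ is at most
\[
\sum_{E\ni j}\ \sum_{l\in E}\Lambda^rR_{lj^*}=\Lambda^rd_j(MR)_{jj^*}\le2k\Lambda^rd_jR_{jj^*}\,.
\]
This also bounds the weight of the pieces that contain $j$ and meet $S_r$. The bound is at most $2k\Lambda^{-s}d_j$ for $j\in S_{r+s+1}\setminus S_{r+s}$. It is zero for the labels of $A$ that lie in none of the sets $S_0,S_1,\ldots$. The weight in question is therefore at most
\[
\sum_{s\ge1}2k\Lambda^{-s}d(S_{r+s+1})\le\sum_{s\ge1}2k^2\Lambda^{-s}2^{s+1}F\le\frac{16k^2}{\Lambda}F=\frac F5\,.
\]

Now let $S=\{j\in S_{r+1}:d_j\ge d_{j^*}/(5|A|)\}$. This set contains $j^*$. The pieces that meet $S_{r+1}\setminus S$ have weight at most $d(S_{r+1}\setminus S)\le d_{j^*}/5\le F/5$. Hence the pieces contained in $S$ have weight at least $3F/5$. Since $\Phi(S)\le\Phi(S_{r+1})\le6F/5$, we obtain~\eqref{eq:peel}.

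Finally, for $j\in S$, the last property in~\eqref{eq:R} and $\Lambda\le k^9$ give
\[
R_{j^*j}=\frac{d_j}{d_{j^*}}R_{jj^*}\ge\frac{\Lambda^{-(8b+1)}}{5\cdot4^b}\ge2^{-86b\log k}\ge2^{1-\rho b}\,.
\]
Thus $S\subseteq\calN_{\rho b}(j^*)$.
\end{proof}

\subsection{The candidate tree}
\label{sec:candidate}

Fix an integer $t\in[m]$ and a value $X\in\{k,D\}$. Let $\lambda$ be the smallest power of two with $\lambda^{t+1}\ge X$, so that $2\le\lambda\le2X^{1/(t+1)}$. For a class $\calC_B$ define the lengths $w_i=B/\lambda^i$. Let $q$ be the largest $i\in[t]$ with $w_i\ge\rho$, or $0$ if there is none. Both $w_i$ and $q$ depend on the class, which will be clear from the context. The lengths $w_0,\ldots,w_q$ are powers of two. If $q<t$ then $w_q<\lambda\rho$, and if $q=t$ then $w_q\le\lambda B/X$. Hence
\begin{equation}
\sum_{i=0}^qw_i\le2B\,,\qquad w_q\le\lambda\rho+\lambda B/X\,.
\label{eq:w}
\end{equation}

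\begin{definition}[Candidate tree]
An \emph{address} of a label $j\in\calC_B$ is a sequence $(j_0,\ldots,j_q)$ of labels from $\calC_B$ such that $j_q=j$ and $j_i\in\calN_{w_i}(j_{i-1})$ for $i\in[q]$. The \emph{candidate tree} $\calU$ is the tree of all prefixes of the addresses of all non-rare labels. Its root is the empty sequence and has weight $0$. A node $u=(j_0,\ldots,j_i)$ has \emph{level} $i$ and weight $w(u)=w_i$.
\end{definition}

The leaves of $\calU$ are the addresses, and a label may have many of them. The entry $j_0$ can be written in $w_0=B$ bits, and $j_i$ in $w_i$ bits once $j_{i-1}$ is known. By~\eqref{eq:class} and~\eqref{eq:w}, a class has at most $2^{2B}\le m^8$ addresses. Thus $\calU$ can be built in polynomial time, whatever the value of $t$.

We want to choose one address for each non-rare label, where an example pays the total weight of the union of the paths to its labels. We relax this choice to a unit flow. For each non-rare label $j$, the variables $x_{j,u}\ge0$ satisfy three conditions:
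\begin{itemize}
\item $x_{j,u}=1$ at the root;
\item at an inner node, $x_{j,u}$ is the sum of the values at the children of $u$;
\item $x_{j,u}=0$ at each leaf that is not an address of $j$.
\end{itemize}
For rare labels we set $x_{j,u}=0$, and an empty maximum is $0$. The relaxation is the linear program
\begin{equation}
\LP=\min_x\ \sum_E\ \sum_{u\in\calU}w(u)\max_{j\in E}x_{j,u}\,.
\label{eq:lp}
\end{equation}

\begin{lemma}
\label{lem:lp}
It holds that $\LP=O(2^t\,t\,\lambda\log k\log X)\cdot\OPT$.
\end{lemma}
\begin{proof}
We construct an integral solution. Let $\Pi_b$ be the partitions that Proposition~\ref{prop:slice} gives for $\varphi^*$. For a class $\calC_B$ and $0\le i<q$, the number $b_i=w_{i+1}/\rho$ is a power of two. Let $\calP_i$ be the restriction of $\Pi_{b_i}$ to $\calC_B$, and let $\calP_q$ be the partition of $\calC_B$ into singletons. Each of $\calP_1,\ldots,\calP_q$ refines its predecessor. We first show that
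\begin{equation}
\sum_B\sum_{i=0}^qw_if(\calP_i)=O(t\,\lambda\log k\log X)\cdot\OPT\,.
\label{eq:levels}
\end{equation}

By~\eqref{eq:w}, the terms with $i=q$ add up to at most $\lambda\rho W+\frac\lambda X\sum_E|E|B(E)$. By Proposition~\ref{prop:class}, this is $O(\lambda\log k)\cdot\OPT$.

Next, consider what one example $E$ contributes to the terms with $i<q$ of one class $\calC_B$. The contribution is zero if $B>B(E)$. It is always at most $2B\,|E\cap\calC_B|$. By Proposition~\ref{prop:slice} and $w_i/b_i=\lambda\rho$, it is also at most $2B+t\lambda\rho\,\trie_{\varphi^*}(E)$. We use the former bound for the classes with $B\le B(E)/X$. We use the latter for the classes with $B(E)/X<B\le B(E)$, of which there are at most $2\log X$. The total for $E$ is at most
\[
2|E|B(E)/X+4B(E)+2t\lambda\rho\log X\cdot\trie_{\varphi^*}(E)\,.
\]
Summing over the examples and applying Proposition~\ref{prop:class} proves~\eqref{eq:levels}.

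We now make the partitions of each class local, in steps $i=0,\ldots,q-1$. In step $i$, apply Lemma~\ref{lem:local} with $b=b_i$ to every part $A$ of the current $\calP_i$, using the restrictions of the current $\calP_i,\ldots,\calP_q$ to $A$ and the weights $w_i,\ldots,w_q$. The size condition holds because earlier steps only split parts. Replace $\calP_i$ by the resulting sets, and replace each later $\calP_h$ by its common refinement with the new $\calP_i$. The partitions remain nested, and $\calP_0,\ldots,\calP_{i-1}$ are unchanged. The sum $\sum_{h\ge i}w_hf(\calP_h)$ equals $\sum_A\Phi(A)$ before the step and $\sum_S\Phi(S)$ after it, so it at most doubles. Altogether, the left-hand side of~\eqref{eq:levels} grows by a factor of at most $2^t$.

For $j\in\calC_B$ and $i<q$, let $j_i$ be the center of the part of the final $\calP_i$ that contains $j$, and let $j_q=j$. This part contains $j_{i+1}$ and lies in $\calN_{\rho b_i}(j_i)=\calN_{w_{i+1}}(j_i)$. Hence $(j_0,\ldots,j_q)$ is an address of $j$, and we send the flow of $j$ to it. Labels in the same part of $\calP_i$ pass through the same node of level $i$. The value of this solution is therefore at most $\sum_B\sum_iw_if(\calP_i)$.
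\end{proof}

\subsection{Rounding the linear program}
\label{sec:round}

Let $x$ be an optimal solution of~\eqref{eq:lp}, and let $\alpha\ge2$ be a power of two. Round each positive $x_{j,u}$ up to the nearest number $\tx_{j,u}$ of the form $\alpha^z$, $z\in\mathbb{Z}$, and let $\tx_{j,u}=0$ if $x_{j,u}=0$. Then $x_{j,u}\le\tx_{j,u}\le\alpha x_{j,u}$. The values $\tx_{j,u}$ equal $1$ at the root and do not increase along a path.

In one \emph{round}, we draw independent uniform numbers $\theta_v\in[0,1]$ for the non-root nodes of $\calU$. All labels use the same numbers. A label $j$ \emph{reaches} a node $u$ if $x_{j,u}>0$ and
\[
\theta_v\le\tx_{j,v}/\tx_{j,\pa{v}}
\]
for every non-root node $v$ on the path to $u$, including $u$ itself. This happens with probability $\tx_{j,u}$. The next lemma is the standard analysis of the procedure of \citet{GKR00} on a tree of small depth.

\begin{lemma}
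\label{lem:cover}
In one round, each non-rare label reaches one of its addresses with probability at least $1/(t+2)$.
\end{lemma}
\begin{proof}
Fix $j$ and consider only the nodes with $x_{j,u}>0$. Let $Z$ be the sum of $x_{j,a}/\tx_{j,a}$ over the leaves $a$ that $j$ reaches. Then $\Ex Z=1$. Two leaves $a,a'$, possibly equal, with lowest common ancestor $u$ are both reached with probability $\tx_{j,a}\tx_{j,a'}/\tx_{j,u}$. Since $\calU$ has depth at most $t+1$,
\[
\Ex Z^2\le\sum_u x_{j,u}^2/\tx_{j,u}\le\sum_ux_{j,u}\le t+2\,.
\]
By the Cauchy--Schwarz inequality, $\prob(Z>0)\ge(\Ex Z)^2/\Ex Z^2$.
\end{proof}

The cost of a round needs a different argument from that for group Steiner trees. Each label has its own thresholds, so two labels with the same flow at $u$ can be separated at an ancestor of $u$. A union bound over the labels of an example would lose a factor of $k$. We show instead that, apart from a small amount of flow, these labels use few distinct sequences of thresholds. Let
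\[
\sigma=\Big(33+\frac{33\log k}{t\log\alpha}\Big)^{t-1}.
\]

\begin{lemma}
\label{lem:cost}
For every label set $E$, in one round,
\[
\sum_{u\in\calU}w(u)\,\prob(\text{some }j\in E\text{ reaches }u)\le2\alpha\sigma\sum_{u\in\calU}w(u)\max_{j\in E}x_{j,u}\,.
\]
\end{lemma}
\begin{proof}
Let $V$ be the set of nodes of one level $i$ in one class $\calC_B$. These nodes have equal weights, so it suffices to prove the inequality for $V$ without the weights. Only labels of $\calC_B$ send flow to $V$. We may thus replace $E$ by $E\cap\calC_B$ and assume that it is nonempty. If $i=q$, each node of $V$ is a leaf that only one label can reach, and the claim follows from $\tx_{j,u}\le\alpha x_{j,u}$. From now on let $i<q$, so that $i\le t-1$.

Put $\mu_v=\sum_{j\in E}x_{j,v}$. Take $j\in E$ and $u\in V$ with $x_{j,u}>0$. Let $u_0,u_1,\ldots,u_i$ be the proper ancestors of $u$, starting from the root, and define
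\[
\pi_l=\frac{x_{j,u_l}}{\mu_{u_l}}\in(0,1]\,,\qquad\Gamma_j(u)=\prod_{l=1}^i\max\Big\{1,\frac{\pi_{l-1}}{\pi_l}\Big\}\,.
\]
Thus $\pi_l$ is the share of $j$ in the flow of $E$, and $\pi_0=1/|E|\ge1/k$. Call the pair $(j,u)$ \emph{bad} if $\Gamma_j(u)>2^ik$, and \emph{good} otherwise.

\emph{Bad pairs.} Consider the random walk from the root that moves from $v$ to its child $v'$ with probability $x_{j,v'}/x_{j,v}$. It visits $u\in V$ with probability $x_{j,u}$. Given that it is at $v$ after $l-1$ steps, the expected value of $\pi_{l-1}/\pi_l$ is
\[
\sum_{v'}\frac{x_{j,v'}}{x_{j,v}}\cdot\frac{x_{j,v}}{\mu_v}\cdot\frac{\mu_{v'}}{x_{j,v'}}=\sum_{v'}\frac{\mu_{v'}}{\mu_v}\le1\,,
\]
where $v'$ ranges over the children of $v$ with $x_{j,v'}>0$. Each factor of $\Gamma_j$ therefore has conditional expectation at most $2$, and $\sum_{u\in V}x_{j,u}\Gamma_j(u)\le2^i$. By Markov's inequality, the bad pairs of $j$ carry flow at most $1/k$. Since $|E|\le k$, and each label of $E$ sends one unit of flow through $V$,
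\begin{equation}
\sum_{(j,u)\text{ bad}}\prob(j\text{ reaches }u)\le\alpha\le\alpha\sum_{u\in V}\max_{j\in E}x_{j,u}\,.
\label{eq:bad}
\end{equation}

\emph{Good pairs.} Fix $u\in V$. If $(j,u)$ is good, then
\[
\sum_{l=1}^i\Big|\log\frac{\pi_l}{\pi_{l-1}}\Big|=\log\frac{\pi_i}{\pi_0}+2\log\Gamma_j(u)\le3\log k+2i\,.
\]
Define the \emph{type} of $j$ as the vector $\zeta\in\mathbb{Z}^i$ with $\zeta_l=\log_\alpha(\tx_{j,u_l}/\tx_{j,u_{l-1}})$. Let $\bar\zeta_l=\lfloor\log_\alpha(\mu_{u_l}/\mu_{u_{l-1}})\rfloor$, which does not depend on $j$. The number $\zeta_l$ is within $1$ of
\[
\log_\alpha\frac{x_{j,u_l}}{x_{j,u_{l-1}}}=\log_\alpha\frac{\pi_l}{\pi_{l-1}}+\log_\alpha\frac{\mu_{u_l}}{\mu_{u_{l-1}}}\,.
\]
Consequently, for a good pair,
\[
\|\zeta-\bar\zeta\|_1\le2i+\frac{3\log k+2i}{\log\alpha}\le\Delta\,,\qquad\text{where }\Delta=4(t-1)+\frac{3\log k}{\log\alpha}\,.
\]
If $t=1$, there is a single, empty, type. If $t\ge2$, the number of types of good pairs at $u$ is at most the number of vectors in $\mathbb{Z}^{t-1}$ of $L_1$ norm at most $\Delta$. This number is at most
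\[
2^{t-1}\binom{\lfloor\Delta\rfloor+t-1}{t-1}\le\Big(2e\Big(5+\frac{3\log k}{(t-1)\log\alpha}\Big)\Big)^{t-1}\le\sigma\,.
\]
Labels of one type have the same thresholds at $u_1,\ldots,u_i$ and the same value $\tx_{j,u_i}$. If any of them reaches $u$, then so does the one with the largest $\tx_{j,u}$. Hence the probability that $u$ is reached by some $j$ with $(j,u)$ good is at most $\sigma\alpha\max_{j\in E}x_{j,u}$. Summing over $u\in V$ and adding~\eqref{eq:bad} proves the lemma.
\end{proof}

\subsection{Sublogarithmic approximation for the sparse multi-label case}
\label{sec:algo}

Algorithm~\ref{alg:build} puts the pieces together. It repeats the rounding until each label has an address with probability at least $1-1/X$, and it places the remaining labels in balanced subtrees. In the pseudocode, $1^s$ is a string of $s$ ones. For an address $a$, $\langle a\rangle$ is its encoding in $w_0+\cdots+w_q$ bits from Section~\ref{sec:candidate}.

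\begin{algorithm}[ht]
\caption{\Algo{PLT.BuildTree}$(\bY,t,X,\alpha)$}
\label{alg:build}
\begin{small}
\begin{algorithmic}[1]
\State Compute $R$ and the candidate tree $\calU$, and solve~\eqref{eq:lp}
\State Run $J=\lceil(t+2)\log X\rceil$ independent rounds \Comment{As in Section~\ref{sec:round}}
\For{$j\in[m]$}
  \If{$j$ is rare}
    \State $\varphi(j)=0$, followed by the index of $j$ in $\lceil\log m\rceil$ bits
  \ElsIf{$j$ reaches an address in some round}
    \State Choose such a round $r\in[J]$ and an address $a$ that $j$ reaches in it
    \State $\varphi(j)=1^{B_j}0\;1^r0\;\langle a\rangle$ \Comment{Class header, round header, address}
  \Else
    \State $\varphi(j)=1^{B_j}0\;0$, followed by the index of $j$ in its class in $B_j$ bits
  \EndIf
\EndFor
\State \textbf{return} the tree of $\varphi$ \Comment{By Proposition~\ref{prop:code}}
\end{algorithmic}
\end{small}
\end{algorithm}

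\begin{proof}[Proof of Theorem~\ref{thm:main}]
The headers are prefix-free, and the codewords with the same headers are distinct and of equal length. Thus $\varphi$ is a code. We will only use $\alpha\le2^m$. The linear program has polynomial size, and the thresholds are dyadic numbers of polynomial length, so the algorithm runs in polynomial time.

We bound $\Ex\,\trie(\varphi)$ by grouping the prefixes according to the field in which they end.
\begin{itemize}
\item Rare labels have total frequency at most $W/m$. They contribute at most $(2+\log m)W/m=O(\OPT)$.
\item Class headers contribute at most $\sum_E4B(E)=O(\OPT)$, by Proposition~\ref{prop:class}.
\item Round headers, including the header $0$, contribute at most $(J+1)W=O(J)\cdot\OPT$.
\item By Lemma~\ref{lem:cover}, a non-rare label gets no address with probability at most $e^{-J/(t+2)}\le1/X$. The indices of such labels contribute at most $\frac1X\sum_E|E|B(E)=O(\log k)\cdot\OPT$ in expectation.
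\item Labels with the same round header whose addresses pass through a node $u$ share their codewords up to the end of the $w(u)$ bits of $u$. By Lemma~\ref{lem:cost}, the addresses contribute at most $2J\alpha\sigma\cdot\LP$ in expectation.
\end{itemize}
We have $J=O(t\log X)$ and $\lambda\le2X^{1/(t+1)}$. Lemma~\ref{lem:lp}, Proposition~\ref{prop:code} and $n\le\OPT$ now give, for an absolute constant $C_0$,
\begin{equation}
\Ex\,c(T,\bY)\le C_0^t\,\alpha\Big(1+\frac{\log k}{t\log\alpha}\Big)^{t-1}X^{1/(t+1)}\log k\,\log^2X\cdot\OPT\,.
\label{eq:final}
\end{equation}

First take $X=k$, $t=\lceil\sqrt{\log k}\,\rceil$ and $\alpha=2^t$. The expression in parentheses is at most $2$, and $X^{1/(t+1)}\le2^t$. The ratio in~\eqref{eq:final} is then $2^{O(\sqrt{\log k})}$.

Next take $X=D$, $\alpha=2$ and any $t\in[m]$. The expression in parentheses is at most $2\log k$, so the ratio is at most $(2C_0\log k)^tD^{1/(t+1)}\log^2D$.

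Running Algorithm~\ref{alg:build} with these $m+1$ settings and returning the cheapest tree proves the theorem.
\end{proof}

\section{Prediction complexity}
\label{sec:pred}

The tree is built from a sample, but it is then used on new examples. Suppose that examples are drawn independently from a distribution $\prob$ under which $\|\by\|_1\le k$. The expected training cost is $C_\prob(T)=\Ex\,c(T,\by)$. To predict all labels of probability at least $\tau\in(0,1]$, a PLT evaluates the root and the children of each node whose probability is at least $\tau$. With exact node probabilities, the expected prediction cost is
\[
C_{\prob,\tau}(T)=1+\sum_v\prob\big(\eta_v(\bx)\ge\tau\big)\deg_v\,.
\]

\begin{corollary}
Let $T$ be the output of the algorithm of Theorem~\ref{thm:main} on $n\ge48m^2\ln(2m)$ examples. Then, in expectation over the sample and the algorithm,
\[
\tau\cdot\Ex\,C_{\prob,\tau}(T)\le\Ex\,C_\prob(T)\le\big(2\gamma(k,m)+1\big)\min_{T'\in\cT}C_\prob(T')\,.
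\]
\end{corollary}
\begin{proof}
The first inequality follows from $\prob(\eta_v(\bx)\ge\tau)\le\prob(z_v=1)/\tau$, as in Theorem~7 of \citet{BF19}.

The output is one of at most $(2m)^{2m}$ full binary trees $T'$, and each of them has $1\le c(T',\by)\le2m$. By the Chernoff bound, the event $c(T',\bY)<nC_\prob(T')/2$ has probability at most $e^{-n/(16m)}\le(2m)^{-3m}$. With probability at least $1-1/(2m)$ it occurs for none of these trees. Therefore $\Ex\,C_\prob(T)\le\frac2n\Ex\,c(T,\bY)+1$. It remains to apply Theorem~\ref{thm:main}, together with $\Ex\,\OPT\le n\min_{T'}C_\prob(T')$ and $C_\prob(T')\ge1$.
\end{proof}

\section{Conclusions and future work}

We showed that the training cost of a PLT can be approximated within $2^{O(\sqrt{\log k})}$, and within $o(\log m)$ whenever an example has $m^{o(1)}$ labels. The same holds for binary merging and the trie measure. Under the sparse planted clique hypothesis, the logarithmic ratio cannot be improved once examples may have $m^\varepsilon$ labels.

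Several questions remain open. We have no matching lower bound for small $k$, and we do not know whether a ratio polylogarithmic in $k$ is possible. Our algorithm solves a large linear program, so a practical method with a similar guarantee is still missing. It would also be desirable to base Theorem~\ref{thm:hard} on a worst-case assumption. Finally, our results concern the computational cost only, and the question of \citet{BF19} on optimizing the statistical error together with this cost is not addressed here.

\appendix

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

\begin{proof}
Suppose that an algorithm with expected ratio $o(\log m)$ exists. For every $g$, we solve $\mathrm{PC}_g$ with probability $1-o(1)$ in time $O(N^a)$, where $a$ does not depend on $g$. The idea is to hide the planted clique among many cliques of our own. A cheap tree must reveal a large part of most cliques, and it cannot tell which one came from the input. Asymptotic notation below refers to $N\to\infty$ with $g$ and $\varepsilon$ fixed.

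\paragraph{Reduction.}
Let $\delta=1/g$, $\kappa=\lceil\log N\rceil$ and $Q=\lceil N^{2-\delta}\rceil$. The input $G$ is the union of $G_0\sim G(N,N^{-\delta})$ and a clique on a set $K_0$. Draw independent uniform sets $K_1,\ldots,K_Q$ of $\kappa$ vertices each, and let $H$ be $G$ with cliques added on these sets.

The examples of our instance are the $N$ vertices. There are $m=N^{\lceil2/\varepsilon\rceil}$ labels, one of which is reserved for each pair of vertices. The label set of a vertex consists of the edges of $H$ incident to it. The instance depends only on $H$, and it is $k$-sparse with $k=N\le m^\varepsilon$.

We run the approximation algorithm and convert its tree to a code $\varphi$ by Proposition~\ref{prop:code}. We then compute the partition $\Pi_b$ of Proposition~\ref{prop:slice}, where $b$ is the largest power of two with $b\le\frac\delta8\log N$. For $P\in\Pi_b$, let $V(P)$ be the set of endpoints of the edges of $H$ in $P$. Then $|V(P)|=f(P)\le2N^{\delta/4}$.

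For every part $P$ and every $U\subseteq V(P)$ of size $2g$, we form the union of $U$ and its common neighborhood in $G$. We output the first such set that is a $\kappa$-clique of $G$. There are at most $4^g\sqrt N$ sets $U$ per part, so the exponent of the running time does not depend on $g$.

\paragraph{A cheap tree.}
We claim that $\Ex\,\OPT=O(Q\kappa^2)$. Let $h=\lceil\log\kappa\rceil$. For an edge that lies in some $K_i$, choose one such $i$. Encode the edge by the bit $1$, then the index $i$ in $\lceil\log(Q+1)\rceil$ bits, and then the two $h$-bit positions of its endpoints in $K_i$, with their bits interleaved. Encode every other label by the bit $0$ and its index in $\lceil\log m\rceil$ bits.

A prefix is counted once for each vertex incident to an edge whose codeword has this prefix. The prefixes that start with $0$ are counted only for edges of $G_0$, and they contribute $O(Q\log m)=O(Q\kappa)$ in expectation. The other prefixes that end before the position bits contribute at most $(Q+1)\kappa$ for each of $O(\kappa)$ lengths. Within one clique, there are $O(4^s)$ prefixes with $2s$ or $2s+1$ position bits, and each is counted for at most $2\cdot2^{h-s}$ vertices. Summing over $s\le h$ gives $O(\kappa^2)$ per clique. The claim follows from Proposition~\ref{prop:code} and $N\le Q$.

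By the approximation guarantee, $\Ex\,\trie(\varphi)=o(Q\kappa^2\log N)$. Proposition~\ref{prop:slice} then gives
\begin{equation}
\Ex\sum_{P\in\Pi_b}|V(P)|\le N+\frac{\Ex\,\trie(\varphi)}{b}=o(Q\kappa^2)\,.
\label{eq:small}
\end{equation}

\paragraph{Correctness.}
Let $\mathcal{E}$ be the event that, for every $s\le2N^{\delta/4}$, every set of $s$ vertices shares two or more vertices with at most $4gs$ of the sets $K_0,\ldots,K_Q$. For a fixed set of $s\ge1$ vertices, each $K_i$ does so independently with probability at most $(\kappa s/N)^2$. For large $N$, the expected number of such indices $i$ is at most $sN^{-\delta/2}$. The probability that there are at least $4gs$ of them is then at most
\[
\big(eN^{-\delta/2}/(4g)\big)^{4gs}\le N^{-2s}\,.
\]
A union bound gives $\prob(\mathcal{E})=1-o(1)$.

Let $\nu_i$ be the number of parts $P$ with $|V(P)\cap K_i|\ge2$. On $\mathcal{E}$ we have $\sum_{i=0}^Q\nu_i\le4g\sum_P|V(P)|$. The sets $K_0,\ldots,K_Q$ are independent, identically distributed, and independent of $G_0$. Permuting them changes neither $H$ nor $\mathcal{E}$, and the approximation algorithm sees only $H$. Hence $\Ex[\nu_i\,\assert{\mathcal{E}}]$ is the same for all $i$, and by~\eqref{eq:small} it is $o(\kappa^2)$. By Markov's inequality, $\nu_0<\binom\kappa2/(2g)^2$ with probability $1-o(1)$. All $\binom\kappa2$ edges of $K_0$ lie in these $\nu_0$ parts. So one part $P$ contains more than $(2g)^2$ of them, and $V(P)$ contains a set $U$ of $2g$ vertices of $K_0$.

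The probability that some vertex outside $K_0$ has $2g$ neighbors in $K_0$ in the graph $G$ is at most $N\kappa^{2g}N^{-2}=o(1)$. If there is no such vertex, then $U$ together with its common neighborhood is exactly $K_0$. In that case, any other $\kappa$-clique of $G$ has fewer than $2g$ vertices in $K_0$, and so for large $N$ it contains a $(2g+2)$-clique of $G_0$. The expected number of $(2g+2)$-cliques in $G_0$ is at most $N^{2g+2-\delta\binom{2g+2}{2}}=o(1)$. Therefore the reduction outputs $K_0$ with probability $1-o(1)$, which contradicts the hypothesis.
\end{proof}

\end{document}
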